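# Optimal approximation of spectral Barron functions by wide ReLU neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the approximation of $d$-dimensional spectral Barron functions of smoothness $s$ by fully connected ReLU networks of width $W$ and depth $L$. Ma and Yang recently proved the lower bound $(WL)^{-1-2s/d}$ up to logarithmic factors, whereas their construction reaches half of this exponent. We show that, once $s/d$ exceeds an absolute constant, their lower bound is attained up to logarithmic factors by every sufficiently large architecture with $L\gtrsim\log W$. Networks of bounded depth come arbitrarily close to the same exponent. In this range, the minimax learning rate is therefore achieved with the square root of the previous number of neurons and without a sparsity constraint. For $s\le d$, we show that networks of bounded depth exceed the Monte Carlo exponent $1/2$ by an amount of order at least $\sqrt{s/d}$, up to a logarithmic factor in $d/s$. The proofs rest on the non-rigidity of the Fourier transform.

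## 1 Introduction

A fully connected ReLU network of width $W$ and depth $L$ has $WL$ neurons, but its VC dimension is roughly $W^2L^2$ [6]. For classical smoothness classes, all of this capacity can be used. Hölder, Sobolev and Besov functions of smoothness $s$ are approximated at the optimal rate $(WL)^{-2s/d}$, up to logarithmic factors [15, 18, 21, 24, 25]. These constructions depend on locality. The network stores a table of about $W^2L^2$ coefficients, and each input needs only a few of them.

Spectral Barron functions are not described by local data. For $s>0$ and $\Omega=[0,1]^d$, let $\mathcal B_1^s(\Omega)$ be the set of real functions $f$ with

$$\inf_{g|_\Omega=f}\int_{\mathbb R^d}(1+|\xi|)^s|\widehat g(\xi)|\,d\xi\le 1 .$$

A typical member is a sum of many waves with unrelated frequencies, all of which contribute at every point. Barron [4] obtained the rate $W^{-1/2}$ for shallow networks when $s=1$. Shallow cosine networks have the optimal rate $W^{-1/2-s/d}$, up to a logarithmic factor in the uniform norm [16, 22]. Deep ReLU networks were studied for small $s$ in [7, 13, 14], where the rates are no faster than $W^{-1/2}$.

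Ma and Yang [17] obtained the rate $W^{-1/2-s/d}$ with ReLU networks of polylogarithmic depth, and proved the lower bound $(WL)^{-1-2s/d}$, both up to logarithmic factors. They asked whether the faster rate can be achieved.

Known results close part of this gap. One can approximate $f$ in $H^s(\Omega)$ by $W$ waves, with error $W^{-1/2}$, and apply the Sobolev theorem of [24] to the remainder. This gives the exponent $1/2+2s/d$ in $L^2$. The remaining $1/2$ is the essential difficulty: it asks $W$ neurons, in few layers, to add up almost $W^2$ arbitrary waves. Our contributions are as follows.

1. We close the gap when $s\ge\gamma_0d$, where $\gamma_0$ is an absolute constant (Theorem 2.1). The result covers all architectures from logarithmic depth to bounded width. At a fixed depth $L$, it loses only $O(1/L)$ in the exponent.
2. For $s\le d$, we improve the exponent $1/2+2s/d$ by a constant times $\sqrt{s/d}/\log^2(2+d/s)$ (Theorem 2.2).
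3. For $s\ge\gamma_0d$, we show that least squares over fully connected networks with $n^{d/(4d+4s)}$ neurons attains the minimax rate up to logarithmic factors (Corollary 2.3).

The main idea comes from complexity theory. Alman and Williams [3] showed that the Walsh–Hadamard matrix is the sum of a low-rank matrix and a sparse matrix, by interpolating parity on the middle layers of the cube. Related results hold for Fourier matrices [9] and Kronecker products [1]. We apply this interpolation to a small number of large tensor factors. The sparse part then consists of a few blocks, which a network can retrieve cheaply. The proof of Theorem 2.2 adapts the grouping method with probabilistic polynomials of [2].

Section 2 states the results. Section 3 derives them from two propositions on sparse trigonometric polynomials, which are proved in Section 4. We write $e(t)=e^{2\pi it}$ and $\sigma(t)=\max\{t,0\}$. Constants in $\lesssim$ and $O(\cdot)$ may depend on $s$ and $d$ unless they are called absolute, and $\widetilde O$ hides logarithmic factors.

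## 2 Main results

Let $\mathcal{NN}(W,L)$ be the set of real functions computed by ReLU networks with $L$ hidden layers of at most $W$ neurons each and an affine output layer. We are interested in

$$\mathcal E(W,L)=\sup_{f\in\mathcal B_1^s(\Omega)}\ \inf_{g\in\mathcal{NN}(W,L)}\|f-g\|_{L^\infty(\Omega)} .$$

By [17, Theorem 2.3],

$$\mathcal E(W,L)\gtrsim\big(WL\log(WL)\big)^{-1-2s/d},\tag{2.1}$$

and this holds even when the error is measured in $L^2(\Omega)$. We say that an exponent $\alpha$ is *attained* if there is $C=C(s,d)$ such that

$$\mathcal E(W,L)\le C\,(WL)^{-\alpha}\,W^{C/L}\,(\log (WL))^C\qquad\text{for all }W,L\ge C.\tag{2.2}$$

The factor $W^{C/L}$ is bounded as soon as $L\gtrsim\log W$.

**Theorem 2.1.** *There is an absolute constant $\gamma_0$ such that, for all $s>0$ and $d\ge1$, the exponent*

$$\alpha=\frac12+\frac{2s}{d}+\frac12\min\Big\{1,\frac{s}{\gamma_0d}\Big\}$$

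*is attained. In particular, the optimal exponent $1+2s/d$ is attained whenever $s\ge\gamma_0d$.*

Suppose that $s\ge\gamma_0d$. Accuracy $\varepsilon$ is then reached with depth $O(\log(1/\varepsilon))$ and width $\widetilde O(\varepsilon^{-d/(d+2s)})$. This is the square root of the width in [17, Theorem 2.1], and by (2.1) only logarithmic factors can be saved. For every $\delta>0$, a fixed depth gives the rate $W^{-1-2s/d+\delta}$. At the other extreme, a fixed width gives the rate $\widetilde O(L^{-1-2s/d})$, which answers the question of Ma and Yang in this range of $s$.

Our second result concerns high dimensions. The exponents in Section 1 exceed $1/2$ by $O(s/d)$, and so does the one in Theorem 2.1. The true gain is of a larger order.

**Theorem 2.2.** *There is an absolute constant $c>0$ such that, for $0<s\le d$, the exponent*

$$\alpha=\frac12+\frac{2s}{d}+\frac{c\sqrt{s/d}}{\log^2(2+d/s)}$$

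*is attained.*

The constant $\gamma_0$ supplied by our proof is large, and we have not optimized it or $c$. We do not determine the optimal exponent for $s<\gamma_0d$.

We now turn to regression. Let $Y_i=f_0(X_i)+\eta_i$, $1\le i\le n$, be i.i.d. observations. Here $X_i$ has an arbitrary law $\mu$ on $\Omega$, and $\eta_i$ is centered, sub-Gaussian and independent of $X_i$. Let $\mathcal T_B$ denote truncation to $[-B,B]$.

**Corollary 2.3.** *Let $s\ge\gamma_0d$ and $f_0\in\mathcal B_1^s(\Omega)$. Let $\widehat f_n$ be a least squares estimator over $\mathcal{NN}(W_n,L_n)$, where $W_n\ge C$, $L_n\ge C\log n$ and $W_nL_n\asymp n^{d/(4d+4s)}$. Then*

$$\mathbb E\|\mathcal T_1\widehat f_n-f_0\|_{L^2(\mu)}^2=\widetilde O\big(n^{-\frac{d+2s}{2d+2s}}\big).$$

This is the minimax rate [17, Theorem 2.5]. The estimator in [17, Theorem 2.4] uses about $n^{d/(2d+2s)}$ neurons, with constraints on both sparsity and weights. For uniform $\mu$, the bound (2.1) shows that our number of neurons is optimal up to logarithmic factors.

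## 3 Approximation error

We first perform the approximation with threshold circuits, in which gates are counted and connections are free. We then convert the circuits into networks of any prescribed shape.

### 3.1 Threshold circuits

Throughout, $N$ is a sufficiently large integer. A threshold gate returns $\mathbf 1\{z\ge0\}$, where $z$ is an affine function, with integer coefficients, of the input bits and earlier gates.

**Definition 3.1.** A computation has *cost* $G$ if, for every integer $1\le h\le\log_2N$, it is performed by a threshold circuit with at most $GN^{1/h}(\log N)^{O(1)}$ gates, depth $O(h)$, and coefficients bounded by $N^{O(1)}$.

Costs add when computations run in parallel or in a bounded number of consecutive stages. Real and complex numbers are represented in fixed-point binary form. We use two basic facts.

**(C1)** Given $(\log N)^{O(1)}$ numbers of $(\log N)^{O(1)}$ bits, their sum, product and median have cost 1. So do comparison, division with remainder, and the evaluation of $e(t)$. Indeed, iterated addition, iterated multiplication and division have threshold circuits of constant depth and size polynomial in the input length [10, 20]. The median is found by pairwise comparisons, and $e(t)$ by a Taylor polynomial after reducing $t$ modulo 1.

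**(C2)** A fixed linear combination of $N^{O(1)}$ available numbers has cost 1, if the numbers and the coefficients are bounded by $N^{O(1)}$. After rounding, scaling and shifting, the result is an integer $0\le z\le N^{O(1)}$ that is an affine function of available bits. We read its binary digits from the top, $b=\lceil h^{-1}\log_2N\rceil$ at a time. In each round, $2^b$ gates compare the current remainder with consecutive multiples of a power of two. The next $b$ digits are integer combinations of these gates. There are $O(h)$ rounds.

In all our computations, discrete choices are made exactly from the input, and the remaining operations amplify errors by at most $N^{O(1)}$. Keeping $O(\log N)$ bits between stages therefore makes the total rounding error smaller than any prescribed negative power of $N$. We omit this error below.

Inputs lie on a grid $\Gamma=\{0,1/P,\dots,1-1/P\}^d$, where $P\le N^{O(1)}$ is a power of two. A *$(U,m)$-polynomial* is a function

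$$p(x)=\sum_{\omega\in\{0,\dots,R-1\}^d}c_\omega e(\omega\cdot x),\qquad \sum_\omega|c_\omega|\le1,$$

with at most $m$ nonzero coefficients, where $R$ is a power of two and $U=R^d\le N^{O(1)}$.

**Lemma 3.2.** *A $(U,m)$-polynomial can be evaluated on $\Gamma$ at cost $\min\{m,\sqrt U\}$.*

*Proof.* Termwise evaluation costs $m$. The other bound is the method of Paterson and Stockmeyer [19]. Put $R'=\lceil\sqrt R\rceil$ and write $\omega=\omega'+R'\omega''$ with $\omega',\omega''\in\{0,\dots,R'-1\}^d$. Then

$$p(x)=\sum_{\omega''}e(R'\omega''\cdot x)\sum_{\omega'}c_{\omega'+R'\omega''}\,e(\omega'\cdot x).$$

There are $O(\sqrt U)$ exponentials, inner sums and products, each of cost 1. ∎

The next two propositions improve on this lemma.

**Proposition 3.3.** *There is an absolute constant $A$ with the following property. If $1\le K\le N^{1/A}$, $U\le N^2K$ and $m\le N^2K^{-A}$, then every $(U,m)$-polynomial can be evaluated on $\Gamma$ with error $O(1/N)$ at cost $N$.*

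**Proposition 3.4.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $2\le\kappa=O(1)$ and $\beta(\kappa)=c_0/(\kappa\log_2^4(2\kappa))$. If $U\le N^\kappa$ and $m\le N^{1+\beta(\kappa)}$, then every $(U,m)$-polynomial can be evaluated on $\Gamma$ with error $O(1/N)$ at cost $N$.*

### 3.2 From circuits to networks

The next lemma uses bit extraction [5] and a median of shifted copies [15, 21]. Packing many values into one neuron, to exchange width for depth, also appears in [23].

**Lemma 3.5.** *Let $F:[0,1)^d\to\mathbb R$ satisfy $|F(t)-F(t')|\le\varepsilon$ whenever $|t-t'|_\infty\le1/P$, where $P\ge2$. Suppose that $F$ can be evaluated on $\Gamma$ with error $\varepsilon$ at cost $N$. Then $x\mapsto F(x/2)$ is approximated on $\Omega$ with uniform error $2\varepsilon$ by ReLU networks of each of the following sizes:*

1. *width $N^{1+1/h}(\log N)^{O(1)}$ and depth $O(h)$, for any integer $1\le h\le\log_2N$;*
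2. *width $O(w)$ and depth $O(\log^2N)+(N/w)(\log N)^{O(1)}$, for any integer $w\ge1$.*

*Proof.* For $0\le i\le2d$, put

$$t^{(i)}=\frac x2+\frac{i}{(2d+1)P}(1,\dots,1).$$

Call $i$ good if every coordinate of $Pt^{(i)}$ has fractional part less than $1-1/(2d+1)$. Each coordinate excludes one index, so at least $d+1$ indices are good.

For a good index, each coordinate of $t^{(i)}$ is either at least a given multiple of $1/P$, or smaller than it by more than $1/((2d+1)P)$. Two ReLUs decide this comparison exactly. The procedure in (C2) thus produces the bits of the grid point $\lfloor Pt^{(i)}\rfloor/P$, which lies within $1/P$ of $x/2$. We run the circuit for all $2d+1$ indices and take the median of the outputs, using a network of fixed size. Since most indices are good, the median is within $2\varepsilon$ of $F(x/2)$.

It remains to simulate the circuit. For an integer $z$, we have $\mathbf 1\{z\ge0\}=\sigma(z+1)-\sigma(z)$. Carrying all computed bits from layer to layer proves the first assertion.

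For the second, take $h=\lfloor\log_2N\rfloor$. The circuit has $G\le N(\log N)^{O(1)}$ nodes and depth $D=O(\log N)$. Regard each input node as a gate that copies itself. Starting from any state $u\in\{0,1\}^G$ with the correct inputs, $D$ simultaneous updates of all nodes give the correct values.

Label the nodes by $(i,k)$ with $i\le w$ and $k\le g=\lceil G/w\rceil$, adding dummy nodes if needed. Let $z_{ik}(u)$ be their affine functions, and choose $b=O(\log N)$ so that $|z_{ik}(u)|<2^{b-2}$ for all $u$. We keep $w$ real registers

$$y_i(u)=\sum_{k=1}^g2^{-bk}\big(2^{b-1}+2z_{ik}(u)\big).$$

The binary expansion of $y_i(u)$ has $g$ blocks of $b$ digits. Block $k$ starts with the updated value $u'_{ik}$ and ends with 0. Hence any shifted tail $y$ of this expansion is either at least $1/2$ or at most $1/2-2^{-b-1}$. Its first digit is

$$a=\sigma\big(2^{b+1}(y-\tfrac12)+1\big)-\sigma\big(2^{b+1}(y-\tfrac12)\big),$$

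and the next tail is $2y-a$.

We unpack all registers in parallel in this way. Each $y_{i'}(u')$ is an affine function of $u'$. So whenever a bit $u'_{ik}$ appears, we can add its contribution to all $w$ new registers and discard it. One update takes width $O(w)$ and depth $O(bg)$. The initial registers and the final output are accumulated in the same manner, with the input digits extracted one at a time. The total depth is $O(Dbg)$, as required. ∎

### 3.3 Proofs of the main results

*Proof of Theorems 2.1 and 2.2.* Put $\gamma=s/d$, and let $f\in\mathcal B_1^s(\Omega)$.

**Step 1. Periodization.** Take an extension $g$ of $f$ with Barron norm at most 2. Fix a smooth function $\chi$ that equals 1 on $\Omega$ and is supported in $(-1/2,3/2)^d$. Expanding $\chi g$ with period 2 gives $f(x)=F(x/2)$ on $\Omega$, where

$$F(t)=\operatorname{Re}\sum_{\omega\in\mathbb Z^d}a_\omega e(\omega\cdot t),\qquad a_\omega=2^{-d}(\widehat\chi*\widehat g)(\omega/2).$$

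The rapid decay of $\widehat\chi$ implies $\sum_\omega(1+|\omega|)^s|\widehat\chi(\omega/2-\xi)|\lesssim(1+|\xi|)^s$. Therefore

$$\sum_\omega(1+|\omega|)^s|a_\omega|\lesssim1.\tag{3.1}$$

In particular, $F$ is Hölder continuous with exponent $\min\{s,1\}$. We fix $P\le N^{O(1)}$ so that $F$ varies by at most $N^{-1-2\gamma}$ over distances $1/P$.

**Step 2. Sampling the frequency shells.** Let $R_0$ be a power of two with $N^2\le R_0^d<2^dN^2$, and put $R_j=2^jR_0$ and $U_j=R_j^d$. Translating a set of frequencies only multiplies the corresponding sum by one exponential. So Lemma 3.2 evaluates the terms with $|\omega|_\infty<R_0/2$ at cost $N$.

By (3.1), the coefficients in the shell $R_{j-1}/2\le|\omega|_\infty<R_j/2$ have $\ell^1$ norm $O(U_j^{-\gamma})$. After $O(\log N)$ shells, the remaining tail is $O(N^{-1-2\gamma})$, and we discard it.

In each retained shell, draw $m_j\le N^2$ frequencies independently, with probabilities proportional to $|a_\omega|$, and form the usual unbiased estimate of the shell. By Hoeffding's inequality and a union bound over $\Gamma$, some outcome has error

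$$O\big(U_j^{-\gamma}m_j^{-1/2}\sqrt{\log N}\big)\tag{3.2}$$

on $\Gamma$. Up to a translation of frequencies, this estimate is $O(U_j^{-\gamma})$ times a $(U_j,m_j)$-polynomial. An error $O(1/N)$ in evaluating that polynomial is absorbed by (3.2).

**Step 3. Choice of $m_j$.** For Theorem 2.1, put $\gamma_0=A/2$ and $K=U_j/N^2$. If $K\le N^{1/A}$, take $m_j=\lfloor N^2K^{-A}\rfloor$ and use Proposition 3.3. Otherwise take $m_j=N$ and use Lemma 3.2. In the two cases,

$$U_j^{-\gamma}m_j^{-1/2}\lesssim N^{-1-2\gamma}K^{A/2-\gamma}\qquad\text{or}\qquad U_j^{-\gamma}m_j^{-1/2}\le N^{-1/2-2\gamma-\gamma/A}.$$

Both bounds are $O(N^{-\alpha})$ with $\alpha=1/2+2\gamma+\min\{1/2,\gamma/A\}$.

For Theorem 2.2, write $U_j=N^\kappa$, take $m_j=\lfloor N^{1+\beta(\kappa)}\rfloor$, and use Proposition 3.4. The exponent in (3.2) exceeds $1/2+2\gamma$ by

$$(\kappa-2)\gamma+\beta(\kappa)/2.$$

Put $\lambda_0=\log(2+1/\gamma)$. If $\kappa\ge\max\{4,\gamma^{-1/2}\lambda_0^{-2}\}$, the first summand is at least $\sqrt\gamma/(2\lambda_0^2)$. Otherwise the second summand is at least an absolute constant times $\sqrt\gamma/\lambda_0^2$. This gives the exponent $\alpha$ of Theorem 2.2.

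For either theorem, we have evaluated $F$ on $\Gamma$ with error $O(N^{-\alpha}\log^{3/2}N)$ at cost $N$.

**Step 4. Choice of $N$.** Put $\Lambda=\log(WL)$. We may assume that $WL$ is large, since the zero network has error at most 1. Let $C_1$ be a sufficiently large constant.

If $L>\Lambda^3$, use the second part of Lemma 3.5 with $w=\lfloor W/C_1\rfloor$ and $N=\lfloor WL\Lambda^{-C_1}\rfloor$. If $L\le\Lambda^3$, put $h_0=\lfloor L/C_1\rfloor\ge2$ and use the first part with

$$N=\lfloor W^{1-1/h_0}\Lambda^{-C_1}\rfloor,\qquad h=\min\{h_0,\lfloor\log_2N\rfloor\}.$$

Here $N^{1/h}\le\max\{W^{1/h_0},4\}$. In both cases the network lies in $\mathcal{NN}(W,L)$, and $N\ge WL\cdot W^{-O(1/L)}\Lambda^{-O(1)}$. This proves (2.2). ∎

*Proof of Corollary 2.3.* For a bounded regression function and sub-Gaussian responses, the oracle inequality of [12, Supplement B, Lemma 18] and the pseudo-dimension bound of [6] give

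$$\mathbb E\|\mathcal T_{B_n}\widehat f_n-f_0\|^2_{L^2(\mu)}\lesssim\frac{W_n^2L_n^2\log(W_nL_n)\log^3n}{n}+\inf_{g\in\mathcal{NN}(W_n,L_n)}\|g-f_0\|_{L^2(\mu)}^2$$

with $B_n\asymp\log n$; see [24, proof of Theorem 3.1]. Since $|f_0|\le1$, further truncation at level 1 cannot increase the error. By Theorem 2.1, both terms have the stated order. ∎

## 4 Sparse trigonometric polynomials

Both propositions use Newton's interpolation polynomial. For $|\zeta|=1$ and integers $t_0$ and $r\ge1$, put

$$\Pi_{\zeta,t_0,r}(T)=\zeta^{t_0}\sum_{k=0}^{2r}\binom{T-t_0}{k}(\zeta-1)^k .$$

It has degree at most $2r$. For integers $T$, the binomial theorem and the bound $|\binom{a}{k}|\le2^{|a|+k}$ give

$$\Pi_{\zeta,t_0,r}(T)=\zeta^T\ \text{ if }t_0\le T\le t_0+2r,\qquad |\Pi_{\zeta,t_0,r}(T)|\le2^{|T-t_0|+4r+1}.\tag{4.1}$$

### 4.1 Mildly sparse polynomials

We first show that a short list can be retrieved from a large collection at a cost equal to the square root of the collection's size.

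**Lemma 4.1.** *Suppose that each integer key in $[0,N^{O(1)}]$ has a fixed list of at most $\ell_0$ records of $O(\log N)$ bits. If the lists have total length at most $S\le N^{O(1)}$, then the list of a given key can be computed at cost $\sqrt S+\ell_0$.*

*Proof.* Store each record together with its key, and put $\ell=\lceil\sqrt S\rceil+\ell_0$. Go through the keys in increasing order, and close a page as soon as it holds at least $\ell$ records. This gives at most $\ell+1$ pages of at most $2\ell$ records each. Pad each page with dummy records whose key is larger than all true keys.

A page corresponds to an interval of keys, so its indicator needs $O(1)$ gates. Every bit of the selected page is an OR of page indicators. Thus the page is obtained at cost $\ell$.

By (C1) and (C2), we can count the records on the page with a smaller key. We shift the page by this amount, using one digit in base $2^{\lceil h^{-1}\log_2N\rceil}$ per round. This takes $O(h)$ rounds of constant depth and has cost $\ell$. Finally, we keep the first $\ell_0$ records and erase those with a wrong key. ∎

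*Proof of Proposition 3.3.* We divide the proof into five steps.

**Step 1. Parameters.** Let $r$ be the least multiple of $d$ exceeding $40\log K$. Put

$$q=40r\le1600\log K+40d,\qquad \eta=\frac1{1600},$$

$$Q_0=\lceil(N^2K)^{1/q}\rceil,\qquad Q=\lceil(1+\eta/2)Q_0\rceil .$$

Since $K\le N^{1/A}$, we have $\log Q_0\ge A/1600$ for large $N$. By choosing $A$ large, we may therefore assume that $Q$ exceeds any given absolute constant. We do so several times below. In particular,

$$N^2\le Q^q\le\big(Q+\sqrt{2Q}\big)^q\le e^{\eta q}N^2K\le N^3.\tag{4.2}$$

Write each coordinate of $\omega$ with $q/d$ digits in base $Q_0$. Then

$$p(x)=\sum_{\nu\in\{0,\dots,Q_0-1\}^q}c_\nu\prod_{j=1}^qe(\nu_j\theta_j),$$

where each $\theta_j\in[0,1)$ is the fractional part of a number $Q_0^ix_l$. We extend $c$ by zero to $\mathbb Z_Q^q$.

**Step 2. Localization.** We use a smooth window, as in the nonuniform fast Fourier transform [8]. Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals 1 on $[0,(1+\eta/2)^{-1}]$ and is supported in an interval of length less than 1. Define $v_j\in\mathbb C^{\mathbb Z_Q}$ by

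$$v_j(\nu)=\sum_{k\equiv\nu\ (\mathrm{mod}\ Q)}\varphi(k/Q)\,e(k\theta_j).$$

At most one term of this sum is nonzero. Thus $\|v_j\|_2\le\sqrt Q$, and $v_j(\nu)=e(\nu\theta_j)$ for $0\le\nu<Q_0$. With the bilinear pairing,

$$p(x)=\langle c,v_1\otimes\dots\otimes v_q\rangle .$$

Let $H$ be the Hartley matrix,

$$H_{k\nu}=Q^{-1/2}\big(\cos(2\pi k\nu/Q)+\sin(2\pi k\nu/Q)\big).$$

It is real and symmetric, and $H^2=I$. Since $|\operatorname{tr}H|\le\sqrt{2Q}$, its two eigenspaces have dimension at most $(Q+\sqrt{2Q})/2$. Put $y_j=Hv_j$.

Let $w=\lceil Q^{1/40}\rceil$ and $z_j=\lfloor Q\theta_j/w\rfloor$. For an integer $0\le z<Q/w$, let $I_z$ be the set of $k\in\mathbb Z_Q$ such that $k$ or $-k$ is within cyclic distance $2w$ of $zw$. Then

$$|I_z|\le10w\le Q^{1/20},\qquad\text{and each $k$ lies in at most 12 of the sets }I_z.\tag{4.3}$$

Write $y_j=\lambda_j+\tau_j$, where $\lambda_j$ is the restriction of $y_j$ to $I_{z_j}$. Poisson summation gives

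$$\sum_\nu v_j(\nu)e(-k\nu/Q)=Q\sum_{l\in\mathbb Z}\widehat\varphi(k-Q\theta_j+lQ).$$

The entry $y_j(k)$ is a combination of these sums at $k$ and $-k$, with coefficients of modulus at most 1. If $k\notin I_{z_j}$, then both $k$ and $-k$ have cyclic distance at least $w$ from $Q\theta_j$. The rapid decay of $\widehat\varphi$ therefore implies, for large $Q$,

$$\|\tau_j\|_2\le Q^{-80}.\tag{4.4}$$

All of $z_j,v_j,y_j,\lambda_j,\tau_j$ are computed at cost $Q\le N$, by (C1) and (C2).

**Step 3. Splitting the transform.** For $\epsilon\in\{\pm1\}^q$, let $T(\epsilon)$ be the number of minus signs, and expand

$$\Phi(\epsilon):=\Pi_{-1,\,q/2-r,\,r}(T(\epsilon))=\sum_{|S|\le2r}a_S\prod_{j\in S}\epsilon_j .$$

By (4.1), we have $|a_S|\le\max|\Phi|\le4^q$, and

$$\Phi(\epsilon)=\epsilon_1\cdots\epsilon_q\qquad\text{whenever }\Big|\sum_j\epsilon_j\Big|\le2r.\tag{4.5}$$

Let $H_j$ act as $H$ on the $j$th tensor factor. These operators are commuting symmetric involutions. Put

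$$y=y_1\otimes\dots\otimes y_q,\qquad B=\Phi(H_1,\dots,H_q),\qquad c'=(H_1\cdots H_q-B)c .$$

Since $H_1\cdots H_qy=v_1\otimes\dots\otimes v_q$, we obtain

$$p(x)=\langle c',y\rangle+\langle c,By\rangle .\tag{4.6}$$

The vector $c'$ does not depend on $x$.

**Step 4. The low-rank term.** Work in a real orthonormal eigenbasis of $H$ in every factor. The new coordinates of the $y_j$ have cost $Q$. Each multi-index has a pattern $\epsilon$ of eigenvalues. By (4.5), and because $q$ is even, $c'$ is supported on multi-indices with $|\sum_j\epsilon_j|\ge2r+2$.

For each such pattern, there is a cyclic interval $J$ of $q/2$ factors with

$$\Big|\sum_{j\in J}\epsilon_j\Big|\ge r\qquad\text{and}\qquad\Big|\sum_{j\notin J}\epsilon_j\Big|\ge r .\tag{4.7}$$

Indeed, rotating $J$ by one place changes the difference of the two sums by at most 4, and $q/2$ rotations reverse its sign. So the difference is at most 2 in absolute value for some $J$. Assign every multi-index in the support of $c'$ to one such $J$.

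This writes $\langle c',y\rangle$ as a sum of at most $q$ fixed bilinear forms. The variables of the form belonging to $J$ are those coordinates of $\bigotimes_{j\in J}y_j$ and $\bigotimes_{j\notin J}y_j$ that satisfy (4.7). By Hoeffding's inequality, a fraction at most $2e^{-r/40}$ of the sign patterns on either side qualify. By (4.2) and the choice of $r$, the number of variables on either side is at most

$$2e^{-r/40}\big(Q+\sqrt{2Q}\big)^{q/2}\le2e^{-r/80}N\sqrt K\le2N .$$

Each variable is a product of $q/2=O(\log N)$ available numbers. Each bilinear form then needs $O(N)$ linear combinations and products. Hence $\langle c',y\rangle$ has cost $N$.

**Step 5. The sparse term.** Return to the standard basis. The vector $By$ is a sum over $|S|\le2r$ of tensors with factors $v_j$ for $j\in S$ and $y_j$ for $j\notin S$. Substituting $y_j=\lambda_j+\tau_j$ gives at most $3^q$ terms

$$a_S\,u_1\otimes\dots\otimes u_q,\qquad u_j\in\{v_j,\lambda_j,\tau_j\}.$$

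Discard the terms with more than $r$ factors $\tau_j$. Since $\|c\|_2\le1$, the bound (4.4) shows that the resulting error is at most

$$3^q4^qQ^{q/2}Q^{-80r}=12^qQ^{-3q/2}\le Q^{-q}\le N^{-2}.$$

Fix a remaining term, and let $J$ be the set of positions occupied by factors $\lambda_j$. This set does not depend on $x$, and it omits at most $3r$ positions. To each key $z=(z_j)_{j\in J}$, attach the list

$$\mathcal L(z)=\{(\nu,c_\nu):\ c_\nu\ne0,\ \nu_j\in I_{z_j}\text{ for all }j\in J\}.$$

Only the list for the key of $x$ contributes to $\langle c,u_1\otimes\dots\otimes u_q\rangle$. By (4.3), every list has at most $Q^{3r}Q^{q/20}=Q^{5r}$ records, and all lists together have at most $12^qm$ records.

We retrieve the required list by Lemma 4.1. For each record, we select the entries $u_j(\nu_j)$ and multiply them by $c_\nu$, at cost $Q$. Summing over all terms, the total cost is at most

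$$3^q\big(\sqrt{12^qm}+Q^{5r+1}\big)\le11^qNK^{-A/2}+Q^{7r}.$$

The first summand is $O(N)$ if $A\ge3200\log11$. The second is at most $N^{21/40}$ by (4.2). Thus both terms of (4.6) have cost $N$. All the conditions imposed on $A$ were independent of $s$ and $d$. ∎

### 4.2 Very sparse polynomials

*Proof of Proposition 3.4.* Put $\ell=\log_2N$ and $\lambda=\log_2(2\kappa)\ge2$. Identify a frequency $\omega\in\{0,\dots,2R-1\}^d$ with the vector $a\in\{0,1\}^M$ of its binary digits. For large $N$, we have $M=\log_2U+d\le2\kappa\ell$. Then $e(\omega\cdot x)=e(a\cdot\theta)$, where each $\theta_j\in[0,1)$ is the fractional part of a number $2^ix_l$. Set

$$t=\Big\lceil\frac{\ell}{64\lambda}\Big\rceil,\qquad J=\lceil72\lambda\rceil,\qquad r=\lfloor t/J\rfloor .$$

Note that $2\kappa\ell/t\le2^{2\lambda+6}$.

**Step 1. A polynomial that is accurate at most frequencies.** Expand

$$\theta_j=\sum_{i=1}^J2^{-i}\theta_{ji}+\rho_j,\qquad \theta_{ji}\in\{0,1\},\quad 0\le\rho_j<2^{-J}.$$

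With $T_i(a)=\sum_ja_j\theta_{ji}$, we have

$$e(a\cdot\theta)=e(a\cdot\rho)\prod_{i=1}^Je(2^{-i})^{T_i(a)} .$$

Put $\mu_i=\frac12\sum_j\theta_{ji}$ and define

$$\Psi_x(a)=\Big(\sum_{k<t}\frac{(2\pi \mathrm i\,a\cdot\rho)^k}{k!}\Big)\prod_{i=1}^J\Pi_{e(2^{-i}),\,\lfloor\mu_i\rfloor-r,\,r}\big(T_i(a)\big),$$

where $\mathrm i$ is the imaginary unit. This polynomial has degree at most $t+2rJ\le3t$ in $a$. Its first factor differs from $e(a\cdot\rho)$ by at most

$$\frac{(2\pi M2^{-J})^t}{t!}\le2^{(2\lambda+11-J)t}\le2^{-64\lambda t}\le\frac1N .$$

By (4.1), the other factors are exact if $|T_i(a)-\mu_i|<r$ for all $i$. For uniformly random $a$, Hoeffding's inequality now gives

$$\mathbb P_a\big(|\Psi_x(a)-e(a\cdot\theta)|>1/N\big)\le2Je^{-2r^2/M}\le2JN^{-2\beta(\kappa)}.\tag{4.8}$$

The last inequality holds for a small absolute $c_0$, because $r$ is at least an absolute constant times $\ell/\lambda^2$ when $N$ is large.

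**Step 2. Shared features.** The number of vectors $b\in\{0,1\}^M$ with at most $3t$ ones is bounded by

$$\Big(\frac{2e\kappa\ell}{3t}\Big)^{3t}\le2^{3t(2\lambda+6)}\le N .$$

We compute $\Psi_x(b)$ for all of them. By (4.1), these values are bounded by $N^{O(1)}$, and by (C1) each has cost 1. Identifying binary vectors with sets, Möbius inversion gives

$$\Psi_x(a)=\sum_{S\subseteq a,\ |S|\le3t}\ \sum_{b\subseteq S}(-1)^{|S\setminus b|}\Psi_x(b).$$

Thus every $\Psi_x(a)$ is a linear combination of the computed values. Its coefficients do not depend on $x$ and are bounded by $2^M\le N^{O(1)}$.

**Step 3. Grouping.** Divide the frequencies of $p$ into at most $N$ groups $G$ of size at most $\lceil N^{\beta(\kappa)}\rceil$. For $\xi$ uniform in $\{0,\dots,R-1\}^d$, put

$$Y_{G,\xi}(x)=e(-\xi\cdot x)\sum_{\omega\in G}c_\omega\Psi_x(\omega+\xi).$$

For fixed $G$ and $\xi$, this has cost 1 by Step 2 and (C2), whatever the size of the group.

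The law of $\omega+\xi$ is bounded by $2^d$ times the uniform law on $\{0,\dots,2R-1\}^d$. So for fixed $x$ and $G$, (4.8) and a union bound show that

$$\Big|Y_{G,\xi}(x)-\sum_{\omega\in G}c_\omega e(\omega\cdot x)\Big|\le\frac1N\sum_{\omega\in G}|c_\omega|\tag{4.9}$$

fails with probability at most $2^{d+2}JN^{-\beta(\kappa)}$. This is at most $1/4$ for large $N$.

Take an odd number $O(\log N)$ of independent shifts. There are only $N^{O(1)}$ pairs $(x,G)$ with $x\in\Gamma$. By Hoeffding's inequality, we can fix the shifts so that, for every such pair, a majority of them satisfy (4.9).

For each group, take the medians of the real and imaginary parts of $Y_{G,\xi}(x)$ over the shifts, and add the results over all groups. Since $\sum_\omega|c_\omega|\le1$, the error is at most $2/N$. The features and the groups each contribute cost $N$. ∎
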